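# How Large Must the Summary Be in Approximate Cross-Validation with Low-Rank Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate cross-validation (ACV) replaces $N$ refits by one fit and a small summary of the data, from which each held-out prediction is computed. Stephenson, Udell and Broderick showed that, for approximately low-rank data and strong enough regularization, the leading directions of the Hessian are an adequate summary. We determine how large the summary must be in general, for logistic regression with ridge penalty $\lambda$. Up to polynomial factors, the answer is $\min\{N,V\}$ bits, where $V$ is the maximum diversity of the covariate domain under a Gaussian kernel of bandwidth $\sqrt{N\lambda}$. This holds for every ellipsoid, and for every symmetric convex domain with an intercept coordinate. The lower bound is unconditional and applies to the error averaged over folds. The upper bound is attained by a low-rank Hessian together with a weighted sample of datapoints. For covariates of rank $R$ and squared norm at most $R$, with $N\lambda=1$, we find $V\approx1.86^R$. Thus at rank $1.61\log N$, no summary is much smaller than the list of all $N$ answers.

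## 1 Introduction

Leave-one-out cross-validation (LOOCV) assesses a model by refitting it once per datapoint. ACV methods avoid these refits by expanding around the full-data fit (Beirami et al., 2017; Giordano et al., 2019a; Rad and Maleki, 2020). They work with a $D\times D$ Hessian, which is costly when the dimension $D$ is large. Stephenson et al. (2020) reduce this cost for approximately low-rank (ALR) data. They keep a rank-$K$ approximation of the Hessian, compute each held-out prediction from it, and bound the error on every dataset. Their bounds are useful when the penalty is strong relative to the covariates.

We ask how far this approach can be taken. When the bounds stop being useful, one could store higher derivatives, a subsample, a random sketch, or exact answers for a few difficult folds. Since the data are low rank, one might hope that some summary of size polynomial in the rank always works.

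We show that no such summary exists, and we identify the quantity that takes the place of the rank. It counts how many well-separated points fit in the covariate domain at scale $\sqrt{N\lambda}$. The same quantity gives the lower and the upper bound, so we obtain the exact exponential growth rate. For an ellipsoidal domain, the rate is an explicit function of the longest axes.

Two ideas drive the proofs. First, a datapoint that is classified with a large margin is nearly invisible in the Hessian, but it can become active when another point is deleted. We place many such points so that each deletion activates at most one of them. Second, strong convexity limits how many points can behave in this way on *any* dataset. The same Gaussian kernel arises in both arguments.

Earlier space lower bounds concern exact answers, realizability after deletions, or the value of the loss (Jenkinson Alvarez, 2026; Cherapanamjeri et al., 2025; Dexter et al., 2024). We know of none that determines the cost of approximate leave-one-out predictions. Appendix A reviews this work and credits the tools we borrow.

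## 2 Background: ACV methods as summaries

Let $x_n\in\mathbb R^D$ and $y_n\in\{\pm1\}$. Write $\ell(t)=\log(1+e^t)$ and $\sigma=\ell'$. The fit is
$$\hat\theta=\arg\min_\theta\ \frac1N\sum_{n=1}^N\ell(-y_nx_n^T\theta)+\frac\lambda2\|\theta\|^2,$$
and $\hat\theta_{\setminus n}$ is the fit with the $n$th term removed. The targets are the held-out predictions $x_n^T\hat\theta_{\setminus n}$.

Dividing the covariates by $\sqrt{N\lambda}$ and setting the penalty to $1/N$ leaves these predictions unchanged. **We use these rescaled covariates throughout.** With $a_n=-y_nx_n$, the objective is then proportional to
$$G(\theta)=\tfrac12\|\theta\|^2+\sum_n\ell(a_n^T\theta).$$
Its Hessian at $\hat\theta$ is $H=I+B$, where $B=\sum_nw_nx_nx_n^T$ and $w_n=\sigma'(x_n^T\hat\theta)$. Put $Q_n=x_n^TH^{-1}x_n$ and $d=1+\operatorname{tr}(H^{-1}B)$. The effective dimension $d$ exceeds the rank of the data by at most one.

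An *ACV method* computes a summary of the dataset. It then produces an estimate $\tilde z_n$ from the summary and $(n,x_n,y_n)$ alone. The two stages may share randomness and use unlimited computation. We consider two errors:
$$\text{mean error}=\frac1N\sum_n\mathbb E|\tilde z_n-x_n^T\hat\theta_{\setminus n}|,\qquad \text{worst-fold error}=\max_n\mathbb E|\tilde z_n-x_n^T\hat\theta_{\setminus n}|.$$
The Newton step and the infinitesimal jackknife (IJ) use the summary $(\hat\theta,H)$. Stephenson et al. (2020) use $O(DK)$ numbers. The higher-order IJ (Giordano et al., 2019b) uses further derivatives of $G$ at $\hat\theta$.

The covariates lie in a known *domain* $\mathcal X$, which is compact, convex and symmetric about the origin. Let $C\ge1$ satisfy $\|x\|^2\le C$ on $\mathcal X$, and put $\Lambda=2C+\log(4N)$. The *maximum diversity* of $\mathcal X$ is
$$V(\mathcal X)=\Big(\min_\mu\iint k(x,x')\,d\mu(x)\,d\mu(x')\Big)^{-1},\qquad k(x,x')=e^{-\|x-x'\|^2/2},$$
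where $\mu$ ranges over probability measures on $\mathcal X$ (Leinster and Roff, 2021). We call the double integral the *energy* of $\mu$. Logarithms are natural, and $c,c'$ denote positive absolute constants.

## 3 Methodology

We first give the method that attains our upper bound. Choose $v_m\in\{\pm x_m\}$ with $v_m^T\hat\theta\le0$. Write $\pi_m(\theta)=\sigma(v_m^T\theta)$ and $p_m=\pi_m(\hat\theta)\le1/2$.

> **Algorithm 1** (accuracy $\epsilon$, diversity $V=V(\mathcal X)$).
>
> *Summary.*
> 1. Set $\tau=\epsilon^2/(72C^4)$, $Z=6d/\tau$ and $J=\{m:Q_m>\tau\}$.
> 2. Form $B_0=\sum_{m\notin J}w_mx_mx_m^T$. Obtain $\tilde B$ by discarding its eigenvalues that are at most $\epsilon/(8C)$.
> 3. Draw $T=\lceil16CZV/\epsilon\rceil$ pilot folds $n_1,\dots,n_T$ independently and uniformly, and refit them exactly. For $m\in J$, set $\hat s_m=1/N+\max\{p_m,\ \max_i\pi_m(\hat\theta_{\setminus n_i})\}$. Let $\hat S=\sum_{m\in J}\hat s_m$.
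> 4. If $J$ is nonempty, draw $P=\lceil96C^2Z^2V/\epsilon^2\rceil$ independent indices with probabilities $\hat s_m/\hat S$. Each draw of $m$ adds $\hat S/(P\hat s_m)$ to its weight $W_m$, which starts at zero.
> 5. Store $\hat\theta$, a factor of $\tilde B$, and the triples $(m,v_m,W_m)$ with $W_m>0$.
>
> *Fold $n$.* Output $x_n^T(\hat\theta+\tilde\delta_n)$, where $\tilde\delta_n$ is the zero of
> $$F_n(\delta)=(I+\tilde B)\delta+\sum_{m\in J\setminus\{n\}}W_m\big(\pi_m(\hat\theta+\delta)-p_m\big)v_m-\sigma(a_n^T\hat\theta)a_n .$$

The map $F_n$ is the gradient of a strongly convex function, so its zero exists and is unique. When $J$ is empty, the output is a low-rank IJ of the kind proposed by Stephenson et al. (2020). Our main result, proved in Appendices B and C, says that the added sample has essentially the smallest possible size.

**Theorem 1.** *Let $0<\epsilon\le1$ and $V=V(\mathcal X)$.*

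***(1) Lower bound:*** *Suppose that $\mathcal X=\mathcal U\times[-1,1]$ and $N\ge16\Lambda^2$. A method with worst-fold error at most $1$ on all datasets in $\mathcal X$ needs at least*
$$c\min\{N/\Lambda,\ V/C^2\}-1$$
*bits of summary. A method with mean error at most $\epsilon$ on all such datasets needs at least*
$$c\min\{N/\Lambda,\ Ve^{-c'\epsilon\Lambda}/C^2\}-1$$
*bits. The same bounds hold for the number of real coordinates in any deterministic summary that depends continuously on the covariates.*

***(2) Upper bound:*** *On every dataset in any domain $\mathcal X$, Algorithm 1 has mean error at most $\epsilon$. It uses*
$$\operatorname{rank}\tilde B\le16dC/\epsilon,\qquad T=O(dC^5\epsilon^{-3}V)\ \text{refits},\qquad P=O(d^2C^{10}\epsilon^{-6}V)\ \text{stored points}.$$
*If all $N$ folds are used as pilots, its worst-fold error is at most $\epsilon$, with the same summary size. Rounding each stored number to $O(\log(NCD/\epsilon))$ bits adds at most $\epsilon$ to either error.*

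Listing all the answers is also a valid summary. So the optimal size is $\min\{N,V\}$, up to factors polynomial in $D$, $C$ and $\log N$. This holds both for constant worst-fold error and for mean error $1/\Lambda$. The factor $[-1,1]$ in part (1) acts as an intercept. Our first corollary removes it for ellipsoids, which are a natural model of ALR data.

**Corollary 1.** *Let $\mathcal X=\{x:\sum_jx_j^2/c_j\le1\}$, where $C=c_1\ge c_2\ge\dots\ge c_D>0$. Define*
$$\Gamma=\min_{\rho>0}\Big\{\rho-\frac12\sum_j\log\big(1-(1-\rho/c_j)_+^2\big)\Big\}.\tag{1}$$
*For worst-fold error $1$, and also for mean error $1/\Lambda$, the optimal summary has $\min\{N,e^\Gamma\}$ bits, up to factors polynomial in $D$, $C$ and $\log N$.*

Our second corollary treats standardized covariates of rank $R$ with the common default penalty $N\lambda=1$.

**Corollary 2.** *For $\mathcal X=\{x\in\mathbb R^R:\|x\|^2\le R\}$, we have $e^\Gamma=(1.8637\ldots)^R$. There is an absolute constant $\epsilon_0>0$ such that, whenever $R\ge1.61\log N$, mean error $\epsilon_0$ requires $\Omega(N/\log N)$ bits.*

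See Appendix D for proofs. At $R=\lceil1.61\log N\rceil$, the exact Hessian has only $O(\log^2N)$ entries. There is no conflict with the guarantees of Stephenson et al. (2020). For fixed $\lambda$ and covariates of bounded norm, the rescaled domain shrinks to a point and $V\to1$.

## 4 Datasets that cannot be summarized

The lower bound starts from many vectors that have nearly equal lengths and interfere little with one another.

**Lemma 1.** *Let $\mathcal X=\mathcal U\times[-1,1]$. For every $M\ge1$, there are $L\in[0,C-1]$ and $u_1,\dots,u_M\in\mathcal U$ such that, for all $i$,*
$$L\le\|u_i\|^2\le L+1,\qquad\sum_{j\ne i}e^{|u_i^Tu_j|-L}\le\frac{22MC}{V(\mathcal U)}.$$

We use each $u_i$ in two ways. A *probe* is a misclassified point whose deletion moves the fit by about $u_i$. A *guard* is a correctly classified point that may obstruct this movement, depending on its last coordinate. Lemma 1 ensures that the other guards barely react. The held-out prediction for the probe therefore reveals the state of its own guard.

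**Lemma 2.** *Let $\mathcal X=\mathcal U\times[-1,1]$, $\Delta\ge8$ and $N\ge16\Lambda^2$. Let $M$ be an integer with*
$$2\le M\le\min\Big\{\frac N{32\Lambda},\ \frac{V(\mathcal U)e^{-\Delta}}{88C^2}\Big\}.$$
*There is a family of datasets in $\mathcal X$, with fixed labels and with covariates depending continuously on $\omega\in[-1,1]^M$, that has the following properties.*

1. *There are $M$ disjoint groups of folds, each of size $r\ge N/(64\Lambda M)$, whose datapoints do not depend on $\omega$.*
2. *There are numbers $z_1,\dots,z_M$, not depending on $\omega$, such that every fold $n$ in group $i$ satisfies*
$$x_n^T\hat\theta_{\setminus n}\ge z_i\ \text{ if }\omega_i=1,\qquad x_n^T\hat\theta_{\setminus n}\le z_i-\Delta/8\ \text{ if }\omega_i=-1.$$

See Appendix B for proofs. An accurate summary must thus carry a constant fraction of $M$ independent bits.

## 5 Bounding the number of points that matter

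We now show that no dataset is much worse than those of Section 4. Since $G$ is strongly convex, its gradient has an inverse $\phi=(\nabla G)^{-1}$. We have $\hat\theta=\phi(0)$. Also $\nabla G(\hat\theta_{\setminus n})=\sigma(a_n^T\hat\theta_{\setminus n})a_n\in\mathcal X$, so every leave-one-out fit lies in $\phi(\mathcal X)$.

On this set, points outside $J$ hardly move, while points in $J$ have a bounded total weight.

**Lemma 3.** *For $q\in\mathcal X$, put $\delta=\phi(q)-\hat\theta$, $t_m=v_m^T\delta$ and $r_m=\pi_m(\phi(q))-p_m$. Then:*

1. *$r_mt_m\ge w_mt_m^2/(1+|t_m|)$ for all $m$, and $\|\delta\|^2+\sum_mr_mt_m\le C$;*
2. *$|t_m|\le\epsilon/(6C)$ for $m\notin J$;*
3. *$\sum_{m\in J}\pi_m(\phi(q))\le Z$.*

See Appendix C.1 for a proof. Part 3 concerns one $q$ at a time, but different folds may activate different points. To control all folds together, define $s_m=\max_{q\in\mathcal X}\pi_m(\phi(q))$.

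**Proposition 1.** *$\sum_{m\in J}s_m\le2ZV(\mathcal X)$.*

*Proof.* Let $q_m\in\mathcal X$ attain $s_m$. Put $\theta_m=\phi(q_m)$ and $\xi_m=(v_m+q_m)/2$, which lies in $\mathcal X$. Fix $m,j\in J$ and write $\eta=\theta_m-\theta_j$. Strong convexity gives $(q_m-q_j)^T\eta\ge\|\eta\|^2$. Hence
$$(v_m-v_j)^T\eta\ \le\ 2(\xi_m-\xi_j)^T\eta-\|\eta\|^2\ \le\ \|\xi_m-\xi_j\|^2 .$$
The left side is $v_m^T(\theta_m-\theta_j)+v_j^T(\theta_j-\theta_m)$. One of these two terms is therefore at most $\|\xi_m-\xi_j\|^2/2$.

Suppose it is the first. Since $\log\sigma$ is increasing and $1$-Lipschitz, $\pi_m(\theta_j)\ge s_mk(\xi_m,\xi_j)$. The other case is symmetric. In both cases,
$$s_j\pi_m(\theta_j)+s_m\pi_j(\theta_m)\ge s_ms_jk(\xi_m,\xi_j).$$
Sum over $m,j\in J$, and let $S=\sum_{m\in J}s_m$. By Lemma 3, the left side sums to at most $2ZS$. By the definition of diversity, the right side sums to at least $S^2/V(\mathcal X)$. ∎

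Computing every $s_m$ could be as costly as exact LOOCV. Algorithm 1 instead estimates them from the pilot folds. Proposition 1 bounds both the number of pilots and the number of sampled points that it needs.

## 6 Examples

The diversity of an ellipsoid is given by (1), up to a polynomial factor.

**Proposition 2.** *Let $\mathcal E$ be an ellipsoid with squared semi-axes $c_j\le C$, where $C\ge1$. Then $\Gamma\le C$ and $c\,e^\Gamma/C^2\le V(\mathcal E)\le e^\Gamma$.*

See Appendix D for a proof. Evaluating (1) gives the following rates. In the last two rows, $C\to\infty$ and $D$ is large enough to include all axes that contribute.

| Squared semi-axes | $\Gamma$ |
|---|---|
| $R$ equal axes, $C/R\to0$ | $(1+o(1))\,C$ |
| $R$ equal axes, $C=R$ | $0.6225\ldots\times R$ |
| $R$ equal axes, $C/R\to\infty$ | $\frac R2\log(eC/R)+o(R)$ |
| $c_j=Cj^{-\alpha}$, fixed $\alpha>0$ | $\Theta(C^{1/(1+\alpha)})$ |
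| $c_j=Ce^{1-j}$ | $(\frac14+o(1))\log^2C$ |

**Only the long axes matter.** Let $\rho^*$ attain the minimum in (1). Adding any number of axes with $c_j\le\rho^*$ leaves $\Gamma$ unchanged. This supports the emphasis that Stephenson et al. (2020) place on the largest directions, and it gives the cutoff. For $R$ equal axes with $C\gg R$, the cutoff is $\rho^*\approx R/2$.

**Higher-order corrections do not help.** The fit and the derivatives of $G$ up to order $p$ form a continuous summary with at most $R+\binom{R+p}p$ coordinates. Take the domain of Corollary 2 with $N=2^R$. Any method based on these derivatives then needs $p=\Omega(R)$ to have worst-fold error at most $1$.

**A few exact folds do not help.** Stephenson et al. (2020) suggest exact CV for the rare folds on which their bounds are vacuous. Recording one such answer takes $O(\log N)$ bits. At rank $\lceil1.61\log N\rceil$, a finite-precision Hessian therefore needs $\Omega(N/\log^2N)$ exact folds, in the worst case, to reach mean error $\epsilon_0$.

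## 7 Conclusions

For logistic regression, the size of the best ACV summary is governed by the Gaussian-kernel diversity of the covariate domain, which can be exponential in the rank. A low-rank Hessian with a weighted sample attains this size up to polynomial factors.

Those factors are large, so Algorithm 1 establishes tightness and is not offered as a practical method. The hard datasets are designed rather than sampled independently. They limit guarantees that hold on every dataset, such as those of Stephenson et al. (2020). As in that work, we measure the error of each linear predictor. Our lower bound does not cover predicted probabilities or the single averaged CV score. Finding the analogous quantity for Poisson regression, whose loss is not Lipschitz, remains open.

## A Previous theory

Existing ACV theory analyzes particular approximations. Wilson et al. (2020) give bounds under strong convexity, which Stephenson et al. (2020) adapt to generalized linear models. Rubinstein and Hopkins (2025) use local assumptions and obtain nearly tight rates for the Newton step and the IJ with Gaussian features. These results do not restrict other methods.

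Cherapanamjeri et al. (2025) prove memory lower bounds for testing realizability after deletions. As in our proof, deletion requests read out a hidden string. Jenkinson Alvarez (2026) shows that continuous summaries of fixed dimension cannot give *exact* logistic fits after a point is added. Dexter et al. (2024) and Alishahi et al. (2026) bound the space and the sample size needed to approximate the logistic loss to relative error.

The closest techniques come from work on softmax attention. Liberty et al. (2026) prove coreset bounds exponential in the query norm, using spherical codes for their lower bound. Chen et al. (2026) bound sums of softmax sensitivities after grouping vectors by norm. For spherical patterns, an interference condition like that of Lemma 1 determines the capacity of dense associative memories (Lucibello and Mézard, 2024). In those problems the query is an input. In ours it is the solution of an optimization problem that depends on all the data, and Proposition 1 handles this dependence.

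Step 4 of Algorithm 1 is sensitivity sampling (Langberg and Schulman, 2010), which Huggins et al. (2016) applied to logistic regression. The analysis of the pilots follows the sampling argument of Clarkson (1995). The curvature estimates are those of Bach (2010). Finally, $\log V(\mathcal X)$ is the cutoff rate of a Gaussian channel with noise variance $1/4$ and inputs in $\mathcal X$. Formula (1) and the tilting used to prove it come from that theory (Gallager, 1968, Chapter 7). We include a proof because we need a nonasymptotic error factor.

## B Proofs from Section 4

### B.1 Proof of Lemma 1

The kernel $k$ is positive semidefinite, so the energy is convex in $\mu$. We may therefore take a minimizer $\mu$ on $\mathcal U$ that is symmetric about the origin.

Draw $M'=2M\lfloor C\rfloor$ independent points from $\mu$. For each $i$, the sum
$$\sum_{j\ne i}\big[k(u_i,u_j)+k(u_i,-u_j)\big]$$
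has expectation at most $2M'/V(\mathcal U)$. By Markov's inequality, there is an outcome in which at least half of these sums are at most $4M'/V(\mathcal U)$.

The squared norms lie in $[0,C-1]$, which is covered by the $\lfloor C\rfloor$ intervals $[L,L+1]$ with integer $0\le L\le C-1$. So $M$ of the good points have squared norms in one such interval. Keep these points. They satisfy $k(u_i,\pm u_j)\ge e^{\pm u_i^Tu_j-L-1}$, and the claim follows from $8e\le22$. ∎

### B.2 Proof of Lemma 2

Take the points of Lemma 1. The bound on $M$ gives
$$\sum_{j\ne i}e^{|u_i^Tu_j|-L+\Delta}\le\frac1{4C}.\tag{2}$$
The sum is nonempty, so $L\ge\Delta$. Hence $h=(L-\Delta)/\Lambda$ lies in $[0,1)$. Put
$$h_i=\frac{1+h}2+\frac{1-h}2\,\omega_i\in[h,1],\qquad r=\Big\lfloor\frac N{32\Lambda M}\Big\rfloor\ge\frac N{64\Lambda M}.$$

**The dataset.** We specify the vectors $a=-yx$.

- *Probes:* $r$ copies each of $(u_i,1)$ and $(-u_i,1)$ for every $i$, with label $-1$. Group $i$ consists of the copies of $(u_i,1)$.
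- *Guards:* one copy of $(u_i,-h_i)$ for every $i$, with label $+1$.
- *Anchors:* $A=N-2Mr-M$ copies of $(0,-g)$, with label $+1$.

Here $g\in(0,1/\Lambda]$ solves
$$Ag\,\sigma(-g\Lambda)=\Lambda+2Mr-1.\tag{3}$$
To see that a solution exists, note that $A\ge N/2\ge4\Lambda(\Lambda+2Mr)$. The left side of (3) vanishes at $g=0$ and exceeds $A/(4\Lambda)$ at $g=1/\Lambda$. All the points lie in $\mathcal X$.

**Splitting the objective.** Write $\theta=(w,\beta)$, and delete a probe in group $i$, where $\omega_i=\pm1$. Apply $\ell(t)=t+\ell(-t)$ to the remaining probes. The leave-one-out objective becomes $G^0+G^1$, where
$$G^0=\tfrac12\|w\|^2-u_i^Tw+\Psi(\beta)+\mathbf 1\{\omega_i=-1\}\,\ell(u_i^Tw-h\beta),$$
$$\Psi(\beta)=\tfrac12\beta^2+(2Mr-1)\beta+A\,\ell(-g\beta).$$
The remainder $G^1$ consists of the terms $\ell(-a^T\theta)$ for the remaining probes and the losses of all guards not included in $G^0$. We have $\Psi''\ge1$, and $\Psi'(\Lambda)=0$ by (3).

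**Minimizing $G^0$.** Let $\theta^0$ be its minimizer and put $z_i^0=\|u_i\|^2+\Lambda$. If $\omega_i=1$, then $\theta^0=(u_i,\Lambda)$, and the prediction at the deleted probe is $z_i^0$.

If $\omega_i=-1$, stationarity gives $w=(1-t)u_i$ and $\Psi'(\beta)=th$, where $t=\sigma(u_i^Tw-h\beta)$. Thus $\Lambda\le\beta\le\Lambda+t$, and
$$u_i^Tw-h\beta\ge\Delta-t(\|u_i\|^2+1).$$
If $t\le1/2$, the left side is nonpositive, so $t(\|u_i\|^2+1)\ge\Delta$. If $t>1/2$, then $t(\|u_i\|^2+1)\ge\Delta/2$ because $\|u_i\|^2\ge\Delta$. Since $\|u_i\|^2\ge3$, both cases give $t(\|u_i\|^2-1)\ge\Delta/4$. The prediction is therefore
$$(1-t)\|u_i\|^2+\beta\le z_i^0-\Delta/4 .$$

**Restoring $G^1$.** For either value of $\omega_i$, we have $\theta^0=((1-t)u_i,\beta)$ with $t\in[0,1]$ and $\beta\ge\Lambda$. At $\theta^0$, each probe term in $G^1$ has argument at most $C-\Lambda$. So does guard $i$ if it appears in $G^1$. Guard $j\ne i$ has argument at most $|u_i^Tu_j|-L+\Delta$. Using $\sigma(s)\le e^s$ and (2),
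$$\|\nabla G^1(\theta^0)\|\le\sqrt C\Big(Ne^{C-\Lambda}+\frac1{4C}\Big)\le\frac1{2\sqrt C}.$$
The leave-one-out objective is $1$-strongly convex, so its minimizer is within $1/(2\sqrt C)$ of $\theta^0$. The prediction changes by at most $1/2$. Take $z_i=z_i^0-1/2$, and note that $\Delta/4-1\ge\Delta/8$. ∎

### B.3 Proof of Theorem 1(1)

Set $\Delta=64$ for worst-fold error and $\Delta=8+4096\,\epsilon\Lambda$ for mean error. Let $M$ be the integer part of the upper limit in Lemma 2. The kernel factor from the last coordinate is at least $e^{-2}$, so $V(\mathcal X)\le e^2V(\mathcal U)$. It therefore suffices to prove a lower bound of $M/6$ when $M\ge2$. For $M<2$ the stated bounds are vacuous.

**Bits.** Draw $\omega$ uniformly from $\{\pm1\}^M$. To guess $\omega_i$, evaluate the method at a uniformly random fold of group $i$ and compare the result with $z_i-\Delta/16$. This uses only the summary and randomness independent of $\omega$.

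A wrong guess implies an error of at least $\Delta/16$. Under the worst-fold guarantee, each guess is wrong with probability at most $1/4$. Under the mean guarantee, the average probability of a wrong guess is at most
$$\frac{16N\epsilon}{\Delta Mr}\le\frac{1024\,\epsilon\Lambda}\Delta\le\frac14 .$$
Let $h_2$ be the binary entropy in bits. The $\omega_i$ are independent, so Fano's inequality and the concavity of $h_2$ show that the summary has at least $M(1-h_2(1/4))\ge M/6$ bits.

**Real coordinates.** Suppose the summary $\Sigma(\omega)\in\mathbb R^s$ is continuous, with $1\le s\le M/2$. We use the following form of the Borsuk–Ulam theorem: an $(s-1)$-connected space with a free involution admits no continuous equivariant map to the sphere $S^{s-1}$ (Matoušek, 2003, Section 5.3).

The $s$-skeleton of $[-1,1]^M$ is $(s-1)$-connected because the cube is contractible. The map $\omega\mapsto-\omega$ acts freely on it. If $\Sigma(\omega)-\Sigma(-\omega)$ never vanished there, normalizing it would give a forbidden map. So $\Sigma(\omega)=\Sigma(-\omega)$ for some $\omega$ in the skeleton.

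At least $M-s\ge M/2$ coordinates of this $\omega$ equal $\pm1$. On each fold in the corresponding groups, the method gives the same output for the two datasets, while the true answers differ by at least $\Delta/8$. Hence one dataset has worst-fold error at least $\Delta/16$, and one has mean error at least
$$\frac{Mr\Delta}{32N}\ge\frac\Delta{2048\Lambda}.$$
For the respective choices of $\Delta$, these exceed $1$ and $\epsilon$. ∎

## C Proofs from Section 5

Whichever sign was chosen for $v_m$, the gradient of the $m$th loss changes by $(\pi_m(\theta)-p_m)v_m$ between $\hat\theta$ and $\theta$. Also, $|\sigma''|\le\sigma'$ gives
$$e^{-|t|}w_m\le\sigma'(v_m^T\hat\theta+t)\le e^{|t|}w_m.\tag{4}$$

### C.1 Proof of Lemma 3

Integrating (4) gives $r_mt_m\ge w_m|t_m|(1-e^{-|t_m|})\ge w_mt_m^2/(1+|t_m|)$. The definition of $\phi$ gives $\delta+\sum_mr_mv_m=q$. Taking the inner product with $\delta$,
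$$\|\delta\|^2+\sum_mr_mt_m\le\sqrt C\,\|\delta\|.$$
Thus $\|\delta\|\le\sqrt C$, and part 1 follows.

In particular $|t_m|\le C$, so $\delta^TH\delta\le(1+C)C\le2C^2$. For $m\notin J$, Cauchy–Schwarz gives $|t_m|\le\sqrt{2Q_m}\,C\le\epsilon/(6C)$. This is part 2.

For part 3, use $p_m\le2w_m$ and $\sum_mw_mQ_m=d-1$ to get $\sum_{m\in J}p_m\le2(d-1)/\tau$. If $t_m\le1$, then $\pi_m(\phi(q))\le ep_m$. If $t_m>1$, then $\pi_m(\phi(q))\le p_m+r_mt_m$. The total is at most $2e(d-1)/\tau+C\le Z$. ∎

### C.2 Proof of Theorem 1(2)

Fix a fold $n$. Let $\delta_n=\hat\theta_{\setminus n}-\hat\theta$, with $t_m$ and $r_m$ as in Lemma 3. Stationarity gives
$$\delta_n+\sum_{m\ne n}r_mv_m=\sigma(a_n^T\hat\theta)a_n.$$
Hence $F_n(\delta_n)=E_1+E_2+E_3$, where
$$E_1=\sum_{m\notin J,\ m\ne n}(w_mt_m-r_m)v_m,\qquad E_2=\mathbf 1\{n\notin J\}\,w_nt_nv_n+(\tilde B-B_0)\delta_n,$$
$$E_3=\sum_{m\in J\setminus\{n\}}(W_m-1)r_mv_m .$$
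Write $\|y\|_A^2=y^TAy$. The Jacobian of $F_n$ is symmetric and at least $I+\tilde B$ everywhere. Therefore
$$|x_n^T(\tilde\delta_n-\delta_n)|\le\sqrt C\,\big(\|E_1\|_{(I+\tilde B)^{-1}}+\|E_2\|+\|E_3\|\big).\tag{5}$$

**The quadratic approximation.** Put $\kappa=\epsilon/(6C)$. For $m\notin J$ we have $|t_m|\le\kappa\le1$, so (4) gives $|w_mt_m-r_m|\le w_mt_m^2$. By Cauchy–Schwarz and Lemma 3,
$$\|E_1\|^2_{(I+B_0)^{-1}}\le\sum_{m\notin J}\frac{(w_mt_m-r_m)^2}{w_m}\le\kappa^2\sum_{m\notin J}w_mt_m^2\le2\kappa^2C.$$
Since $I+\tilde B\succeq(I+B_0)/2$, we get $\|E_1\|_{(I+\tilde B)^{-1}}\le2\kappa\sqrt C$. Also $\|E_2\|\le(\kappa/4+\epsilon/(8C))\sqrt C$. These two terms contribute at most $\epsilon/2$ to (5).

**The sample.** For $m\in J$, write $r_m=r_m'+e_m$, where $e_m=(\pi_m(\hat\theta_{\setminus n})-\hat s_m)_+$. Then $|r_m'|\le\hat s_m$, and $\sum_{m\in J}|r_m'|\le2Z$ by Lemma 3. Proposition 1 gives $\hat S\le1+2ZV\le3ZV$.

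Condition on the pilots. Each $W_m$ has mean one, and the $P$ draws are independent, so
$$\mathbb E\Big\|\sum_{m\in J\setminus\{n\}}(W_m-1)r_m'v_m\Big\|^2\le\frac{C\hat S}P\sum_{m\in J}\frac{(r_m')^2}{\hat s_m}\le\frac{6CZ^2V}P.$$
This part contributes at most $\epsilon/4$ to the expectation of (5). Since $\mathbb E|W_m-1|\le2$, the rest of $E_3$ contributes at most $2C\sum_{m\in J}e_m$.

**The pilots.** If every fold is a pilot, all the $e_m$ vanish. This proves the worst-fold claim.

Otherwise let $n=n_0$ be uniform and independent of the pilots. For fixed $m$, consider the $T+1$ quantities
$$\Big(\pi_m(\hat\theta_{\setminus n_i})-\max_{j\ne i}\pi_m(\hat\theta_{\setminus n_j})\Big)_+,\qquad i=0,\dots,T.$$
At most one is positive, and each is at most $s_m$. They are exchangeable, and the one with $i=0$ is at least $e_m$. Hence $\mathbb Ee_m\le s_m/(T+1)$. By Proposition 1, the remaining contribution is at most $4CZV/T\le\epsilon/4$. The mean error is therefore at most $\epsilon$.

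**Size.** The bounds on $T$ and $P$ follow from $Z=432\,dC^4/\epsilon^2$. Since $B_0\preceq B$, the matrix $B$ has at least $\operatorname{rank}\tilde B$ eigenvalues above $\epsilon/(8C)$. Each contributes at least $\epsilon/(16C)$ to $\operatorname{tr}(H^{-1}B)$, which gives the rank bound.

For rounding, write $\tilde B=UU^T$. We have
$$\|\hat\theta\|^2\le2N,\qquad\|U\|_F^2\le NC,\qquad\sum_mW_m\le2N^2,\qquad\|\tilde\delta_n\|\le\|F_n(0)\|\le\sqrt C.$$
On this range, the value of $F_n$ at the fixed point $\tilde\delta_n$ is Lipschitz in the stored numbers, with a constant polynomial in $N$, $C$ and $D$. Rounding with nonnegative weights keeps the Jacobian at least $I$. So $O(\log(NCD/\epsilon))$ bits per number suffice to change the output by at most $\epsilon$. ∎

## D Proofs from Sections 3 and 6

### D.1 Proof of Proposition 2

The function minimized in (1) is continuously differentiable. It diverges as $\rho\to0$ and equals $\rho$ for $\rho\ge\max_jc_j$. So it has a minimizer $\rho\le C$, and $\Gamma\le C$. Put $b_j=(1-\rho/c_j)_+$. Stationarity gives
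$$\sum_j\frac{b_j}{c_j(1-b_j^2)}=1.$$
Let $\nu$ be the centered product Gaussian with variances $b_j/(1-b_j^2)$, and let $Y(x)=\sum_jx_j^2/c_j$. Then $\mathbb E_\nu Y=1$.

Define the tilted kernel $\tilde k(x,x')=k(x,x')\,e^{\rho(Y(x)+Y(x'))/2}$. It is positive semidefinite and factors over coordinates. If $b_j>0$, the $j$th factor is $\exp(x_jx_j'-b_j(x_j^2+x_j'^2)/2)$, whose integral over $x_j'$ under $\nu$ is exactly $\sqrt{1-b_j^2}$. If $b_j=0$, the integral is $e^{(\rho/c_j-1)x_j^2/2}\ge1$, with equality at $x_j=0$. Consequently
$$\int\tilde k(x,x')\,d\nu(x')\ge\prod_j\sqrt{1-b_j^2}=e^{\rho-\Gamma}\tag{6}$$
for all $x$, with equality $\nu$-almost everywhere.

**Upper bound.** Let $\mu$ be a probability measure on $\mathcal E$. By (6) and Cauchy–Schwarz for $\tilde k$, we have $\iint\tilde k\,d\mu\,d\mu\ge e^{\rho-\Gamma}$. Since $k\ge e^{-\rho}\tilde k$ on $\mathcal E\times\mathcal E$, the energy of $\mu$ is at least $e^{-\Gamma}$.

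**Lower bound.** Let $p=\nu(1-1/C\le Y\le1)$, and condition $\nu$ on this event. By (6) and $\rho\le C$, the resulting measure has energy at most
$$p^{-2}e^{-\rho(1-1/C)}e^{\rho-\Gamma}\le p^{-2}e^{1-\Gamma}.$$
It remains to show that $p\ge c/C$.

The variable $X=Y-1$ is a weighted sum of independent centered $\chi_1^2$ variables, so $\mathbb EX^4\le15(\mathbb EX^2)^2$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/15)^{1/2}$. The positive and negative parts of $X$ each have mean $\mathbb E|X|/2$. By Cauchy–Schwarz, each sign therefore has probability at least $1/60$.

The function $f(y)=\nu(Y\le y^2)$ is the Gaussian measure of $y\mathcal E$, so it is log-concave for $y>0$ (Prékopa, 1973). We have just shown that $1/60\le f(1)\le59/60$. Markov's inequality gives $f(11)\ge120/121>59/60$. Concavity of $\log f$ now yields $f(1-h)\le e^{-ch}f(1)$ for $0<h<1$. Taking $h=1/(2C)$ gives $p\ge f(1)-f(1-h)\ge c'/C$. ∎

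### D.2 Proof of Corollary 1

The upper bound follows from Theorem 1(2) and Proposition 2. Alternatively, one can list the $N$ answers, each of which has magnitude at most $\sqrt{2NC}$.

The lower bound is trivial if $C<2$, $D=1$ or $N<16\Lambda^2$, so assume otherwise. Let $\mathcal E'$ be the ellipsoid with squared semi-axes $c_2,\dots,c_D$, and put $\mathcal U=\sqrt{1-1/C}\,\mathcal E'$. Then $\mathcal X$ contains $\mathcal U\times[-1,1]$, with the interval placed along the first axis.

Evaluate (1) for $\mathcal X$ at one plus the minimizer for $\mathcal E'$. The first axis contributes at most $\frac12\log C$, and the other terms of the sum do not increase. Hence
$$\Gamma\le\Gamma(\mathcal E')+1+\tfrac12\log C.$$
Rescaling $\rho$ in (1) gives $\Gamma(\mathcal U)\ge(1-1/C)\Gamma(\mathcal E')\ge\Gamma(\mathcal E')-1$.

Theorem 1(1) and Proposition 2 now show that mean error $\epsilon$ requires at least
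$$c\min\{N/\Lambda,\ e^{\Gamma-c'\epsilon\Lambda}/C^5\}-1\tag{7}$$
bits. For worst-fold error $1$, the same bound holds without the term $c'\epsilon\Lambda$. As in Theorem 1, these bounds also apply to continuous summaries. ∎

### D.3 Proof of Corollary 2

With $R$ equal axes and $C=R$, substitute $\rho=R(1-b)$ in (1):
$$\Gamma=R\min_{0\le b<1}\Big\{1-b-\tfrac12\log(1-b^2)\Big\}.$$
The minimum is attained at $b=(\sqrt5-1)/2$ and equals $0.62257\ldots=\log1.8637\ldots$

For $R\ge1.61\log N$, the domain contains the corresponding ball of dimension $\lceil1.61\log N\rceil$. For that ball, $\Gamma\ge1.002\log N$, and both $C$ and $\Lambda$ are $O(\log N)$. Choose $\epsilon_0$ so that $c'\epsilon_0\Lambda\le0.001\log N$ for all large $N$. Then (7) is $\Omega(N/\log N)$. ∎
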